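\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}_+}
\newcommand{\id}{\mathrm{id}}
\newcommand{\trans}[1]{\xrightarrow{#1}}
\newcommand{\out}[1]{\langle #1\rangle}

\title{\bf Composition of two conformant systems:\\ an exact small-gain condition for concave max-type gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformance lets an implementation shift the timing of its transitions in order to stay close to a model. In a feedback loop the components share one timing, and the shift that helps one of them may harm the other. We study this conflict for Open Metric Transition Systems. It defeats the small-gain theorem of Abbas and Fainekos, and we replace that theorem by a necessary and sufficient condition. Each of the two components has one gain for transitions timed in its favor, a second gain for the remaining transitions, and a cross gain that enters through a maximum. We assume that the first two satisfy an exchange inequality, which holds for all concave gains, and that the cross gains compose to at most the identity. For the maximum output distance, we then find the least simulation function of the loop that the gains guarantee. For affine gains with positive offsets, contracting only when favored, the condition has a closed form. For three or more components we give a sufficient condition with the sharp constant $5/6$, using a recent theorem on pinwheel scheduling.
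\end{abstract}

\section{Introduction}

Model-Based Design produces a chain of models, from a simple \emph{nominal} system that can be verified to a \emph{derived} system that can be deployed. The two differ in the values of their outputs and in the times at which these are produced. Conformance with precision $(\tau,\varepsilon)$ bounds both differences, and it allows verified properties to be carried from the first system to the second~\cite{AMF}.

Abbas and Fainekos~\cite{AF} asked whether conformance survives feedback, and with what precision. Their main theorem starts from simulation functions $V_{13}$ and $V_{24}$ for two pairs of components. It gives sufficient conditions for a combination $h(V_{13},V_{24})$, with $h$ supplied by the user, to be a simulation function for the loops. Three questions remain. What happens when the two derived components need different timings? Which $h$ is best? And can the conditions be made checkable, a problem left open in~\cite{AF}?

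The first question is the central one. The argument in~\cite{AF} needs one transition to be best for both components, and we show in Section~\ref{sec:problem} that the conclusion can fail otherwise. In later small-gain theorems, such as~\cite{RZ,SZ}, the issue does not arise because each component chooses its own input. We allow the conflict: at each step the derived loop can favor either component, at the expense of the other.

In this paper we answer the three questions for loops described by max-type gains. We assume an exchange inequality, valid for all concave gains, and the non-strict classical bound on the cross gains. Section~\ref{sec:demands} attaches to each component a \emph{demand rate} $\rho_i(e)$. It measures how often the component must be favored to keep the errors below a vector $e$, and it is read off a scalar iteration. Theorem~\ref{thm:main} in Section~\ref{sec:comp} constructs a combination $h_*$, and proves that for the maximum output distance no smaller function is guaranteed by the gains. For that distance and zero initial error, precision $(\tau,\varepsilon)$ is guaranteed if and only if
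\[
\rho_1(e)+\rho_2(e)\le 1\quad\text{for some ceiling } e\le(\varepsilon,\varepsilon),
\]
where a ceiling is a level that a favored step preserves. Theorem~\ref{thm:affine} turns this into a closed-form test for a class of affine gains. Theorem~\ref{thm:net} extends the sufficient condition to networks, with $5/6$ in place of $1$. Section~\ref{sec:example} gives a loop that our condition certifies, although no pair of separate bounds on the two errors is invariant.

\textbf{Notation.} We write $\R=[0,\infty)$ and $\inf\emptyset=\infty$. Inequalities and minima of vectors are taken coordinatewise, and $[0,e]=\{v:0\le v\le e\}$. The bracket $[P]$ is $1$ if $P$ holds and $0$ otherwise.

\section{Conformance of Open Metric Transition Systems}

This section recalls the framework of~\cite{AF} and states the problem. We impose no compactness on sets of successors.

\subsection{Open systems and their feedback interconnection}

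A \emph{metric transition system} (MTS) consists of a state set $Q$, initial states $Q^0\subset Q$, transitions $q\trans{\chi}q'$, and an output map $\out{\cdot}:Q\to\Pi$. The labels $\chi$ describe timing and lie in a pseudo-metric space $(\Sigma_\chi,d_\chi)$. The outputs lie in a metric space $(\Pi,d_\Pi)$. In an \emph{open} MTS (OMTS) a label is a pair $\sigma=(u,\chi)$ of an input and a timing, and a \emph{port map} assigns to every transition the label that it presents to the environment.

The \emph{feedback interconnection} $T_1\circ T_2$ is an MTS whose states, initial states and outputs are pairs. It has a transition $(q_1,q_2)\trans{\chi}(q_1',q_2')$ when there are transitions $q_i\trans{\sigma_i}q_i'$, both with timing $\chi$, such that each $\sigma_i$ is the port value of the other transition. Its output distance is $\tilde h(d_{\Pi_1},d_{\Pi_2})$ for a fixed non-decreasing function $\tilde h$.

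\subsection{Simulation and conformance}

Let $T$ and $\hat T$ be MTS with the same label and output spaces, and fix $\tau\ge0$. At a pair of states $(q,\hat q)$, a \emph{response} to $q\trans{\chi}q'$ is a transition $\hat q\trans{\hat\chi}\hat q'$ with $d_\chi(\chi,\hat\chi)\le\tau$.

\begin{definition}[\cite{JP,AF}]
A relation $R\subset Q\times\hat Q$ is a \emph{$(\tau,\varepsilon)$-space-time approximate simulation} (STAS) if, at every $(q,\hat q)\in R$, the outputs are within $\varepsilon$ and every transition $q\to q'$ has a response with $(q',\hat q')\in R$. A function $V:Q\times\hat Q\to[0,\infty]$ is a \emph{$\tau$-STAS function} of $T$ by $\hat T$ if
\[
V(q,\hat q)\ge d_\Pi(\out q,\out{\hat q}),\qquad
V(q,\hat q)\ge\sup_{q\to q'}\ \inf_{\text{responses}}V(q',\hat q').
\]
\end{definition}

We say that $\hat T$ \emph{conforms to $T$ from $(q,\hat q)$ with precision $(\tau,\varepsilon)$} if every finite run from $q$ is matched by a run of the same length from $\hat q$, with corresponding labels within $\tau$ and corresponding outputs within $\varepsilon$. By induction, this holds from every pair of a $(\tau,\varepsilon)$-STAS relation. It is the conformance of~\cite{AF} when label strings are compared letter by letter, with the initial outputs included. It implies conformance for every string distance allowed in the proposition of~\cite{AF} that passes from simulation to conformance. Note that $\tau$ bounds the timing error of each transition, and not the sum of these errors.

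\subsection{Problem formulation}
\label{sec:problem}

A \emph{quadruple} consists of a nominal loop $T_1\circ T_2$, a derived loop $T_3\circ T_4$, and functions $V_{13}:Q_1\times Q_3\to[0,\infty]$ and $V_{24}:Q_2\times Q_4\to[0,\infty]$ that dominate the respective output distances. The \emph{error} of a pair of loop states is
\[
v=(v_1,v_2)=\bigl(V_{13}(q_1,q_3),\,V_{24}(q_2,q_4)\bigr).
\]

In~\cite[Thm.~1]{AF}, $V_{13}$ and $V_{24}$ are STAS functions. A function $g$ measures how much the interconnection restricts the labels of the nominal components, and functions $\gamma_1,\gamma_2$ do the same for the derived ones. The small-gain condition is $g\circ\gamma_i\ge\id$. As printed, the $\gamma_i$ are non-negative, non-increasing and at most $\id$. They therefore vanish on $\R$, and the condition cannot hold. The natural reading is that they are non-decreasing on $\R$, but the statement is then false.

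\begin{example}\label{ex:counter}
Take a single input value, timings $\{1,2,3\}$ with the usual distance, and $\tau=1$. Each port map returns the label of its transition, and outputs equal states. The systems $T_1,T_2$ have one state $0$, with a loop of timing $2$. The systems $T_3,T_4$ have states $\{0,1\}$ and accept all timings, and state $1$ is absorbing. From $0$, the system $T_3$ stays at $0$ under timing $1$ only, and $T_4$ stays at $0$ under timing $3$ only.

Then $V_{13}=q_3$ and $V_{24}=q_4$ are $1$-STAS functions. Interconnection removes no timing from any component, so the remaining hypotheses of~\cite[Thm.~1]{AF} hold with $g=\gamma_1=\gamma_2=\id$ and $h=\tilde h=\max$. Yet every response from $(0,0)$ raises $\max(V_{13},V_{24})$ from $0$ to $1$. The proof in~\cite{AF} exchanges $h$ with an infimum over responses, and here the two infima are attained by different responses.
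\end{example}

Knowing that each component can be matched inside the loop is thus not enough. We must also know what happens to it while the other one is being matched. Our problem is the following: \emph{given bounds for both situations, find the least $h$ for which $h(V_{13},V_{24})$ is always a $\tau$-STAS function of $T_1\circ T_2$ by $T_3\circ T_4$.}

\section{From gains to demands}
\label{sec:demands}

\subsection{Gains}
\label{sec:gains}

By \emph{gains} we mean continuous non-decreasing functions $\alpha_i,\beta_i,\kappa_i:\R\to\R$, $i=1,2$, with $\alpha_i\le\beta_i$. The gain $\alpha_i$ applies when component $i$ is favored, $\beta_i$ applies when it is not, and $\kappa_i$ is the cross gain. For $v\in\R^2$ put
\begin{gather*}
\bar v=\bigl(\max\{v_1,\kappa_1(v_2)\},\ \max\{v_2,\kappa_2(v_1)\}\bigr),\\
F_1(v)=\bigl(\alpha_1(\bar v_1),\beta_2(\bar v_2)\bigr),\qquad
F_2(v)=\bigl(\beta_1(\bar v_1),\alpha_2(\bar v_2)\bigr).
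\end{gather*}

\begin{definition}\label{def:gains}
A quadruple \emph{has these gains} if, at every pair of loop states with finite error $v$, for every transition of $T_1\circ T_2$ and each $k\in\{1,2\}$, some response of $T_3\circ T_4$ leads to an error $v'\le F_k(v)$.
\end{definition}

The response may depend on $k$. We make two assumptions on the gains:
\begin{enumerate}
\item[(G1)] $\alpha_i(\beta_i(x))\le\beta_i(\alpha_i(x))$ whenever $\alpha_i(x)<x<\beta_i(x)$;
\item[(G2)] $\kappa_1\circ\kappa_2\le\id$.
\end{enumerate}
The exchange inequality (G1) says that postponing a correction by one step does not worsen the final error. It holds if $\alpha_i$ and $\beta_i$ are concave. Indeed, $\alpha_i(x)/x$ and $\beta_i(x)/x$ are then non-increasing, so at the points in question
\[
\alpha_i(\beta_i(x))\le\alpha_i(x)\beta_i(x)/x\le\beta_i(\alpha_i(x)).
\]

Definition~\ref{def:gains} can be checked on the components in isolation when the ports are \emph{sampled}, meaning that a transition from $q$ with timing $\chi$ has port value $(\out q,\chi)$. Take any transition $q_1\trans{(u,\chi)}q_1'$, any $q_3$ with $V_{13}(q_1,q_3)<\infty$, and any input $\hat u$. Put $z=\max\{V_{13}(q_1,q_3),\kappa_1(d_{\Pi_2}(u,\hat u))\}$. Require that for every $\hat\chi$ within $\tau$ of $\chi$, some transition $q_3\trans{(\hat u,\hat\chi)}q_3'$ has $V_{13}(q_1',q_3')\le\beta_1(z)$, and that for at least one such $\hat\chi$ the bound improves to $\alpha_1(z)$. Require the same of $T_2$ and $T_4$. Definition~\ref{def:gains} then follows by letting the favored component choose $\hat\chi$, because the input mismatch of each component is at most the error of the other.

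\subsection{The demand of a component}

We now consider one component satisfying (G1) and drop its index. A \emph{ceiling} is a number $e\ge0$ with $\alpha(e)\le e$. Fix one. The \emph{lazy step} from $x$ applies $\beta$ if $\beta(x)\le e$, and applies $\alpha$ otherwise. If $\alpha(x)\le e$, all lazy iterates of $x$ lie in $[0,e]$.

\begin{definition}
If $\alpha(x)\le e$, the \emph{demand} $N(n,x)$ is the number of $\alpha$-steps among the first $n$ lazy steps from $x$. If $\alpha(x)>e$, we set $N(n,x)=\infty$ for $n\ge1$. In both cases $N(0,x)=0$.
\end{definition}

Below, a \emph{word} $w=w_1w_2\ldots$ has letters $\alpha$ and $\beta$. They count as different letters even if they are equal as functions.

\begin{lemma}\label{lem:demand}
The demand has the following properties.
\begin{enumerate}[(i)]
\item $N(n,\cdot)$ is non-decreasing.
\item If $w_t(x_{t-1})\le x_t\le e$ for $t=1,\dots,n$, then $w_1\ldots w_n$ contains at least $N(n,x_0)$ letters $\alpha$.
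\item $N(m+n,x)\le N(m,x)+N(n,e)$ for $m\ge1$.
\item If $\beta(x)\le e$, $z\le e$ and $N(m,z)\ge1$, then $N(m+n,z)\ge N(m,z)+N(n,\alpha(x))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) It suffices to work on the interval $X=\{x:\alpha(x)\le e\}$. We prove monotonicity by induction on $n$, together with
\begin{equation}\label{eq:exch}
N(n,\beta(x))\le1+N(n,\alpha(x))\quad\text{whenever }\beta(x)\le e.
\end{equation}
Both are trivial for $n=0$. Assume them for $n$. By \eqref{eq:exch},
\begin{equation}\label{eq:onestep}
N(n+1,z)\le1+N(n,\alpha(z))\quad\text{for all }z\in X,
\end{equation}
with equality when the lazy step from $z$ is $\alpha$. Let $x\le z$ in $X$. If the lazy step from $z$ is $\beta$, so is the one from $x$, and monotonicity for $n$ applies. Otherwise
\[
N(n+1,x)\le1+N(n,\alpha(x))\le1+N(n,\alpha(z))=N(n+1,z).
\]

To prove \eqref{eq:exch} for $n+1$, let $\beta(x)\le e$. If $\beta(x)\le x$, the iterates of $x$ under $\beta$ do not increase, and the left side is $0$. If $\alpha(x)\ge x$, then
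\[
N(n+1,\beta(x))\le1+N(n,\beta(x))=1+N(n+1,x)\le1+N(n+1,\alpha(x)).
\]
In the remaining case $\alpha(x)<x<\beta(x)$. By \eqref{eq:onestep}, (G1) and $\beta(\alpha(x))\le e$,
\[
N(n+1,\beta(x))\le1+N\bigl(n,\alpha(\beta(x))\bigr)\le1+N\bigl(n,\beta(\alpha(x))\bigr)=1+N(n+1,\alpha(x)).
\]

(ii) We have $x_0\in X$. If $w_1=\beta$, it is the lazy step. If $w_1=\alpha$, use \eqref{eq:onestep}. In both cases (i) gives $N(n,x_0)\le[w_1=\alpha]+N(n-1,x_1)$, and we conclude by induction.

(iii) If $x\notin X$, the right side is infinite. Otherwise the $m$-th lazy iterate is at most $e$, and (i) applies.

(iv) An $\alpha$-step occurs in $[0,e]$, so $\beta(e)>e$. Let $\xi$ be the largest number with $\beta(\xi)\le e$. Then $x\le\xi<e$ and $\beta(\xi)=e$. We claim that $\beta(\alpha(\xi))\ge\alpha(\xi)$. If $\alpha(\xi)<\xi$, then (G1) gives $\beta(\alpha(\xi))\ge\alpha(e)\ge\alpha(\xi)$. Otherwise $\beta(\alpha(\xi))\ge\beta(\xi)\ge\alpha(\xi)$.

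A lazy $\alpha$-step starts above $\xi$, so it ends at or above $\alpha(\xi)$. By the claim, $\beta$-steps preserve this lower bound. Hence the $m$-th lazy iterate of $z$ is at least $\alpha(\xi)\ge\alpha(x)$, and (i) applies.
\end{proof}

A component in a loop cannot choose when it is favored. The next lemma shows that any sufficiently even schedule will do, even when the other component keeps pushing the error up to a floor $f$.

\begin{lemma}\label{lem:even}
Let $f\ge0$ and $r\in[0,1]$ satisfy $N(n,f)\le rn$ for all $n$. Let $w$ be an infinite word in which, for every $n$, any $n$ consecutive letters include at least $\lfloor rn\rfloor$ letters $\alpha$. Put $x_0=f$ and $x_t=w_t(\max\{x_{t-1},f\})$. Then $x_t\le e$ for all $t\ge1$.
\end{lemma}

\begin{proof}
Let $\Delta_0=0$ and $\Delta_t=\max\{0,\Delta_{t-1}+r-[w_t=\alpha]\}$. Then $\Delta_t$ is the maximum, over the suffixes of $w_1\ldots w_t$, of $r$ times the length minus the number of letters $\alpha$. Thus $0\le\Delta_t<1$. Along with the lemma, we prove by induction on $t$ that
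\begin{equation}\label{eq:deficit}
N(n,x_t)\le rn+\Delta_t\quad\text{for all }n.
\end{equation}
This holds for $t=0$. Assume it for $t-1$. Then $y=\max\{x_{t-1},f\}$ also satisfies $N(n,y)\le rn+\Delta_{t-1}$. In particular, the lazy step from $y$ ends in $[0,e]$.

If $w_t$ is the lazy step, then $x_t\le e$ and $N(n,x_t)=N(n+1,y)-[w_t=\alpha]\le rn+\Delta_t$. This case includes $w_t=\beta$, since then $N(1,y)\le r+\Delta_{t-1}=\Delta_t<1$.

Otherwise $w_t=\alpha$ and $\beta(y)\le e$, so $x_t=\alpha(y)\le e$. Suppose $N(n,x_t)\ge1$. Repeated use of Lemma~\ref{lem:demand}(iv), with $x=y$ and $z=x_t$, gives for all $j\ge1$
\[
jN(n,x_t)\le N(jn,x_t)\le N(jn,\beta(y))=N(jn+1,y)\le r(jn+1)+1.
\]
Letting $j\to\infty$ yields $N(n,x_t)\le rn$, which proves \eqref{eq:deficit}.
\end{proof}

\section{Compositionality}
\label{sec:comp}

\subsection{An exact small-gain theorem}

Call $e=(e_1,e_2)$ a ceiling if each $e_i$ is one, and let $N_i$ be the demand of component $i$ under $e_i$. Define the \emph{floors} and the \emph{demand rates} by
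\begin{equation}\label{eq:rho}
f_1=\kappa_1(e_2),\qquad f_2=\kappa_2(e_1),\qquad
\rho_i(e)=\sup_{n\ge1}\frac{N_i(n,f_i)}{n}.
\end{equation}
In $n$ steps only $n$ demands can be met, which suggests the sets
\[
D(e)=\{v\in\R^2:\ N_1(n,v_1)+N_2(n,v_2)\le n\text{ for all }n\ge1\},\qquad S(e)=D(e)\cap[0,e].
\]
Both are downward closed, by Lemma~\ref{lem:demand}(i). A ceiling $e$ is \emph{admissible} if $(f_1,e_2)$ and $(e_1,f_2)$ lie in $D(e)$. Finally, define the non-decreasing function
\begin{equation}\label{eq:hstar}
h_*(v)=\inf\{\tilde h(e):\ e\text{ admissible},\ v\in S(e)\}.
\end{equation}

\begin{theorem}\label{thm:main}
Fix $\tau\ge0$ and gains satisfying (G1) and (G2).
\begin{enumerate}[(a)]
\item In every quadruple with these gains, $V=h_*(V_{13},V_{24})$ is a $\tau$-STAS function of $T_1\circ T_2$ by $T_3\circ T_4$. For each admissible $e$, the pairs with error in $S(e)$ form a $(\tau,\tilde h(e))$-STAS relation.
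\item Let $\tilde h=\max$. There is a quadruple with these gains in which every error $v\in\R^2$ occurs and $V$ is the least $\tau$-STAS function. In it, conformance with precision $(\tau,\varepsilon)$ from a pair with error $v$ fails for every $\varepsilon<h_*(v)$.
\item Let $\tilde h=\max$ and $\varepsilon\ge0$. Conformance with precision $(\tau,\varepsilon)$ holds from all pairs with zero error, in all quadruples with these gains, if and only if some ceiling $e\le(\varepsilon,\varepsilon)$ satisfies the small-gain condition
\begin{equation}\label{eq:sgc}
\rho_1(e)+\rho_2(e)\le1.
\end{equation}
\end{enumerate}
\end{theorem}

We comment on the statement before the proof. For a given $e$, every quantity comes from lazy iterations of one component at a time. No search over joint schedules is involved. The functions $V_{13},V_{24}$ need not be continuous, and they need not be STAS functions. In (b), $V$ is compared with all STAS functions, whatever their form.

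The theorem contains the conflict-free case of~\cite[Thm.~1]{AF} for $h=\tilde h=\max$. The hypotheses on $g$ and $\gamma_i$ there imply that each of the two infima over responses is at most $\max(v_1,v_2)$. If one response attains both, the quadruple has the gains $\alpha_i=\beta_i=\kappa_i=\id$. Every $e=(\varepsilon,\varepsilon)$ is then admissible with $S(e)=[0,e]$, so $h_*=\max$. Both demand rates are zero in this case, whereas \eqref{eq:sgc} allows any two rates with sum at most one.

The proof rests on two lemmas. The first shows that the demands can always be met when the counting conditions allow it.

\begin{lemma}\label{lem:inv}
Assume (G1) and (G2), and let $e$ be admissible. For every $v\in S(e)$, at least one of $F_1(v)$ and $F_2(v)$ lies in $S(e)$. Moreover, $e$ satisfies \eqref{eq:sgc}.
\end{lemma}

\begin{proof}
If $f_2>e_2$, then $f_1=\kappa_1(e_2)\le\kappa_1(f_2)\le e_1$ by (G2). So $(f_1,f_2)$ lies below $(f_1,e_2)$ or below $(e_1,f_2)$, and it belongs to $D(e)$. For $v\in S(e)$, the vector $\bar v$ lies below one of $v$, $(f_1,e_2)$, $(e_1,f_2)$, $(f_1,f_2)$. Hence $(x,y):=\bar v\in D(e)$.

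Taking $n=1$, we see that the lazy steps from $x$ and $y$ end at or below the ceilings, and that at most one is an $\alpha$-step. If component $k$ takes an $\alpha$-step, then $F_k(v)$ is the pair of lazy successors. Its total demand over $n$ steps is $N_1(n+1,x)+N_2(n+1,y)-1\le n$, so $F_k(v)\in S(e)$.

Otherwise $x'=\beta_1(x)\le e_1$ and $y'=\beta_2(y)\le e_2$, and both $F_1(v)$ and $F_2(v)$ lie in $[0,e]$. Suppose that neither lies in $D(e)$. Then there are $m,n\ge1$ with
\[
N_1(n,\alpha_1(x))+N_2(n,y')\ge n+1,\qquad N_1(m,x')+N_2(m,\alpha_2(y))\ge m+1.
\]
A finite demand is at most the number of steps, so $N_2(n,y')\ge1$ and $N_1(m,x')\ge1$. Lemma~\ref{lem:demand}(iv) gives
\begin{align*}
N_1(m+n+1,x)=N_1(m+n,x')&\ge N_1(m,x')+N_1(n,\alpha_1(x)),\\
N_2(m+n+1,y)=N_2(m+n,y')&\ge N_2(n,y')+N_2(m,\alpha_2(y)).
\end{align*}
The right sides add up to at least $m+n+2$. This contradicts $(x,y)\in D(e)$.

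For \eqref{eq:sgc}, write $a(n)=N_1(n,f_1)$ and $b(n)=N_2(n,f_2)$. Suppose that $a(m)/m+b(n)/n>1$, with $m+n$ minimal. Since $(f_1,f_2)\in D(e)$, we have $m\ne n$. The two cases are symmetric, so let $m>n$ and put $r=1-b(n)/n$. Admissibility gives $N_1(n,e_1)\le rn$. By Lemma~\ref{lem:demand}(iii),
\[
a(m-n)\ge a(m)-N_1(n,e_1)>r(m-n).
\]
The pair $(m-n,n)$ thus contradicts minimality.
\end{proof}

The second lemma shows that no schedule does better. An \emph{orbit} of $v$ is a sequence $v^0=v$, $v^t=F_{k_t}(v^{t-1})$ with $k_t\in\{1,2\}$. Let $K(\varepsilon)$ be the set of vectors that have orbits of every finite length inside $[0,\varepsilon]^2$.

\begin{lemma}\label{lem:kernel}
Assume (G1). If $K(\varepsilon)\ne\emptyset$, then $K(\varepsilon)\subset S(e)$ for some admissible $e\le(\varepsilon,\varepsilon)$.
\end{lemma}

\begin{proof}
The set $K=K(\varepsilon)$ is an intersection of finite unions of compact sets, so it is compact. By K\"onig's lemma each $v\in K$ has an infinite orbit in $[0,\varepsilon]^2$, and this orbit stays in $K$. Put $e_i=\max_{v\in K}v_i$. The first step from a point of $K$ with $v_i=e_i$ shows that $\alpha_i(e_i)\le e_i$. Thus $e$ is a ceiling.

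Take $v\in K$ and an orbit of $v$ in $K$. Apply Lemma~\ref{lem:demand}(ii) to the sequence $\bar v_i,v_i^1,\dots,v_i^n$. It shows that component $i$ is favored at least $N_i(n,\bar v_i)$ times in the first $n$ steps. Each step favors one component, so $\bar v\in D(e)$, and hence $v\in S(e)$. If we choose $v$ with $v_2=e_2$, then $\bar v\ge(f_1,e_2)$, so $(f_1,e_2)\in D(e)$. Likewise $(e_1,f_2)\in D(e)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $e$ be admissible, and consider a pair with error $v\in S(e)$. Its output distance is at most $\tilde h(v)\le\tilde h(e)$. Choose $k$ by Lemma~\ref{lem:inv}. Every nominal transition has a response with $v'\le F_k(v)$, and then $v'\in S(e)$. This proves the claim about relations. It also gives $h_*(v')\le\tilde h(e)$. Taking the infimum over $e$ yields both inequalities required of $V$.

(b) Take inputs in $\R$, timings $\{1,2,3\}$ with $d_\chi(\chi,\hat\chi)=\tau|\chi-\hat\chi|$, sampled ports, and outputs equal to states. All states are initial. The systems $T_1,T_2$ have the single state $0$, with a loop labeled $(0,2)$. The systems $T_3,T_4$ have state set $\R$. Under the label $(u,\chi)$, the system $T_3$ moves from $q$ to $\phi(\max\{q,\kappa_1(u)\})$, where $\phi=\alpha_1$ if $\chi=1$ and $\phi=\beta_1$ otherwise. The system $T_4$ is defined likewise from $\kappa_2$, with $\alpha_2$ if $\chi=3$ and $\beta_2$ otherwise.

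Put $V_{13}=q_3$ and $V_{24}=q_4$. The state of the derived loop is then its error $v$. Its three transitions are all responses, and they lead to $F_1(v)$, to $F_2(v)$, and to a vector above both. So the quadruple has the given gains. As the $F_k$ are monotone, every run of the derived loop lies above an orbit.

Suppose that conformance with precision $(\tau,\varepsilon)$ holds from $v$. Then $v\in K(\varepsilon)$, and Lemma~\ref{lem:kernel} gives $h_*(v)\le\varepsilon$. Now let $W$ be any $\tau$-STAS function with $W<\varepsilon$ at $v$. At each step some response keeps $W<\varepsilon$, so conformance with precision $(\tau,\varepsilon)$ holds from $v$. Therefore $V\le W$.

(c) If the precision is guaranteed, the quadruple of (b) gives $0\in K(\varepsilon)$. By Lemma~\ref{lem:kernel} there is an admissible $e\le(\varepsilon,\varepsilon)$, and it satisfies \eqref{eq:sgc} by Lemma~\ref{lem:inv}.

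Conversely, let a ceiling $e$ satisfy \eqref{eq:sgc}, and put $r=\rho_1(e)$. Set $k_t=1$ if $\lfloor rt\rfloor>\lfloor r(t-1)\rfloor$, and $k_t=2$ otherwise. In any $n$ consecutive steps, component $1$ is favored at least $\lfloor rn\rfloor$ times, and component $2$ at least $n-\lceil rn\rceil=\lfloor(1-r)n\rfloor$ times. So component $i$ is favored at least $\lfloor\rho_i(e)n\rfloor$ times. Define
\begin{equation}\label{eq:envelope}
x_i^0=f_i,\qquad
x_i^t=\begin{cases}\alpha_i(\max\{x_i^{t-1},f_i\})&\text{if }k_t=i,\\ \beta_i(\max\{x_i^{t-1},f_i\})&\text{otherwise.}\end{cases}
\end{equation}
Lemma~\ref{lem:even} gives $x^t\le e$ for $t\ge1$. Let $R$ consist of the pairs with $v\le\min(e,x^t)$ for some $t\ge0$. At such a pair $\bar v_i\le\max\{x_i^t,f_i\}$. Hence the response favoring $k_{t+1}$ has $v'\le x^{t+1}\le e$. Thus $R$ is a $(\tau,\tilde h(e))$-STAS relation. It contains all pairs with $v\le\min(e,f)$, and in particular those with zero error.
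\end{proof}

The quadruple in (b) passes the componentwise test of Section~\ref{sec:gains}. The theorem therefore stays exact if that test replaces Definition~\ref{def:gains}.

\subsection{A closed-form criterion for affine gains}

Consider the gains
\begin{equation}\label{eq:affine}
\alpha_i(x)=\lambda_ix+\delta_i,\qquad\beta_i(x)=L_ix+\delta_i,\qquad\kappa_i(x)=c_ix,
\end{equation}
where $0<\lambda_i<1\le L_i$ and $c_i,\delta_i>0$. The offset $\delta_i$ is the discrepancy that the derived component adds in one step. Put $M_i=L_i/\lambda_i$ and $r_i=\log L_i/\log M_i\in[0,1)$. When $r_1+r_2<1$, define
\[
\theta_1=\max_{n\ge1}\bigl(nr_1+\lfloor nr_2\rfloor+1-n\bigr),\qquad
\theta_2=\max_{n\ge1}\bigl(nr_2+\lfloor nr_1\rfloor+1-n\bigr).
\]
The first term is $r_i\ge0$, and the $n$-th is at most $1-n(1-r_1-r_2)$. So only $n\le1/(1-r_1-r_2)$ need be examined.

\begin{theorem}\label{thm:affine}
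Let $\tilde h=\max$. There is a finite $\varepsilon$ such that all quadruples with the gains \eqref{eq:affine} conform with precision $(\tau,\varepsilon)$ from zero error if and only if
\begin{equation}\label{eq:affinesgc}
r_1+r_2<1\qquad\text{and}\qquad c_1c_2\,M_1^{\theta_1}M_2^{\theta_2}<1.
\end{equation}
In that case (G1) and (G2) hold, and $h_*(v)\le C\max\{v_1,v_2,\delta_1,\delta_2\}$, where $C$ depends only on the $\lambda_i$, $L_i$ and $c_i$.
\end{theorem}

\begin{proof}
The gains are concave, so (G1) holds. Ceilings are positive, because $\delta_i>0$. For a ceiling $e$, define $s_i$ by $f_i=e_iM_i^{-s_i}$. Then
\begin{equation}\label{eq:s}
c_1c_2M_1^{s_1}M_2^{s_2}=1.
\end{equation}
Conversely, each solution of \eqref{eq:s} arises from the ratio $e_1/e_2=c_1M_1^{s_1}$. Note also that $L_i=M_i^{r_i}$ and $\lambda_i=M_i^{r_i-1}$.

\emph{Necessity.} The quadruple built for Theorem~\ref{thm:main}(b) and Lemma~\ref{lem:kernel} give an admissible $e$. Neither uses (G2). Since $\delta_i>0$, there is $\eta>0$ such that $\alpha_i(x)\ge M_i^\eta\lambda_ix$ and $\beta_i(x)\ge M_i^\eta L_ix$ on $[0,\max\{e_i,f_i\}]$, for both $i$. The $n$-th lazy iterates of $e_i$ and $f_i$ are at most $e_i$. Taking logarithms,
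\[
N_i(n,e_i)\ge n(r_i+\eta),\qquad N_i(n,f_i)\ge n(r_i+\eta)-s_i.
\]
Insert these bounds in $N_1(n,f_1)+N_2(n,e_2)\le n$ and let $n\to\infty$. This gives $r_1+r_2<1$. Demands are integers, so we also have $N_2(n,e_2)\ge\lfloor nr_2\rfloor+1$, and the same inequality gives $s_1\ge\theta_1+\eta$. Similarly $s_2\ge\theta_2+\eta$. Now \eqref{eq:s} yields \eqref{eq:affinesgc}.

\emph{Sufficiency.} As $\theta_i\ge0$, we have $c_1c_2<1$, so (G2) holds. Choose $s_i>\theta_i$ satisfying \eqref{eq:s}, and fix the ratio $e_1/e_2$ accordingly. For small $\eta>0$, the numbers $r_i'=r_i+\eta$ satisfy $r_1'+r_2'<1$ and
\begin{equation}\label{eq:perturb}
nr_1'+\lceil nr_2'\rceil-n\le s_1,\qquad nr_2'+\lceil nr_1'\rceil-n\le s_2\qquad(n\ge1).
\end{equation}
Indeed, the left sides are negative for large $n$, uniformly in small $\eta$. For each of the remaining $n$, they tend as $\eta\downarrow0$ to the $n$-th terms in the definitions of $\theta_1$ and $\theta_2$. Fix such an $\eta$.

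For $s\in\{0,s_i\}$ put
\[
p_n=\max\{0,\lceil nr_i'-s\rceil\},\qquad z_n=e_iM_i^{\,nr_i'-s-p_n}.
\]
Then $p_0=0$, the increments of $p_n$ are $0$ or $1$, and $e_iM_i^{-\max\{1,s_i\}}\le z_n\le e_i$. The ratio $z_n/z_{n-1}$ is $M_i^\eta\lambda_i$ when $p_n$ increases and $M_i^\eta L_i$ otherwise. Scale $e$ so that, for both $i$,
\[
(1-\lambda_i)e_i\ge\delta_i,\qquad (M_i^\eta-1)\lambda_ie_iM_i^{-\max\{1,s_i\}}\ge\delta_i,\qquad f_i\ge v_i.
\]
This can be done with $\max(e_1,e_2)\le C\max\{v_1,v_2,\delta_1,\delta_2\}$. The first inequality makes $e$ a ceiling. The second gives $z_n\ge\alpha_i(z_{n-1})$ when $p_n$ increases and $z_n\ge\beta_i(z_{n-1})$ otherwise. By Lemma~\ref{lem:demand}(ii), $N_i(n,e_iM_i^{-s})\le p_n$. With \eqref{eq:perturb},
\[
N_1(n,f_1)+N_2(n,e_2)\le\max\{0,\lceil nr_1'-s_1\rceil\}+\lceil nr_2'\rceil\le n,
\]
and the same holds with the indices exchanged. So $e$ is admissible. As $v\le f\le e$, we have $v\in S(e)$, and Theorem~\ref{thm:main}(a) completes the proof.
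\end{proof}

If $\lambda_iL_i<1$ for both components, then $r_i<1/2$ and $\theta_i=r_i$, and the criterion reads $c_1c_2L_1L_2<1$. If $\lambda_1L_1<1$ and $\lambda_2L_2=1$, then $\theta_1=2r_1$ and $\theta_2=r_2$, and it reads $c_1c_2L_1^2L_2<1$. For $L_1>1$ the tolerable cross gain thus drops discontinuously. The reason is that strict alternation no longer suffices, so the first component must sometimes wait for two steps.

\subsection{Networks of more than two components}

Let $T$ and $\hat T$ be the MTS of a nominal and a derived network with $J$ components. Each pair of states has an error $v\in[0,\infty]^J$, and the output distance is at most $\tilde h(v)$ for a non-decreasing $\tilde h$. The cross gains are now non-decreasing maps $\kappa_i:\R^J\to\R$, and $\bar v_i=\max\{v_i,\kappa_i(v)\}$. The vector $F_k(v)$ has $k$-th entry $\alpha_k(\bar v_k)$, and $i$-th entry $\beta_i(\bar v_i)$ for $i\ne k$. For a ceiling $e$, put $f_i=\kappa_i(e)$ and define $\rho_i(e)$ as in \eqref{eq:rho}.

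We use the following theorem of Fujiwara, Gutowski, Ouchi and Wolff~\cite{FGOW}, whose proof is computer-assisted. \emph{If real numbers $a_i\ge1$, finitely many, satisfy $\sum_i1/a_i\le5/6$, there is a sequence $(k_t)$ in which, for every $i$ and every integer $l\ge1$, any $\lceil la_i\rceil$ consecutive terms contain $i$ at least $l$ times.}

\begin{theorem}\label{thm:net}
Let every pair $\alpha_i\le\beta_i$ satisfy (G1), and let $e$ be a ceiling. Suppose that at each pair of states with $v\le e$, for each transition of $T$ and each $k$, some response has $v'\le F_k(v)$. If
\[
\sum_{i=1}^J\rho_i(e)\le\begin{cases}1,&J=2,\\ 5/6,&J\ge3,\end{cases}
\]
then some $(\tau,\tilde h(e))$-STAS relation contains all pairs with $v\le\min(e,f)$. For each $J\ge3$, the statement is false with any constant larger than $5/6$.
\end{theorem}

\begin{proof}
We need a schedule that favors each $i$ at least $\lfloor\rho_i(e)n\rfloor$ times in any $n$ consecutive steps. For $J=2$ it was given in the proof of Theorem~\ref{thm:main}(c). For $J\ge3$, apply the theorem of~\cite{FGOW} to the numbers $a_i=1/\rho_i(e)$, omitting the components with $\rho_i(e)=0$. If all are omitted, any schedule will do. The required count follows because $l=\lfloor\rho_i(e)n\rfloor$ satisfies $\lceil la_i\rceil\le n$. Now define $x^t$ by \eqref{eq:envelope} and $R$ as in that proof. The verification that $R$ is a STAS relation is unchanged. It used only Lemma~\ref{lem:even} and responses at pairs with $v\le e$.

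For sharpness take $\alpha_i=0$, $\beta_i(x)=x+1$ and $\kappa_i=0$. Let $(a_1,\dots,a_J)=(2,3,A,\dots,A)$ for a large integer $A$, and put $e_i=a_i-1$ and $\tilde h(v)=\max_iv_i/e_i$. Then $N_i(n,0)=\lfloor n/a_i\rfloor$, so $\sum_i\rho_i(e)=5/6+(J-2)/A$. Let $T$ have one state and one loop. Let $\hat T$ consist of $J$ counters with joint state $v$, output distance $\tilde h(v)$ from $T$, and exactly the responses $v\to F_k(v)$.

To stay in $[0,e]$, a run from $0$ must favor $i$ at least once in any $a_i$ consecutive steps. So it favors component $3$ at some step $t\ge2$, and it must favor component $1$ at steps $t-1$ and $t+1$. Component $2$ then waits for three steps and exceeds its ceiling.
\end{proof}

Since the bounds on responses are required only on $[0,e]$, this sufficient condition also applies to additive coupling. One bounds the coupling terms by their values at $e$ and includes them in $\alpha_i$ and $\beta_i$.

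\subsection{An example}
\label{sec:example}

Let each transition be a cycle of two phases on an integer clock. Its timing is $\chi=(t_1,t_2)$, the end times of the phases measured from the start of the cycle. We use the maximum distance on timings, $\tau=1$ and $\tilde h=\max$. The phase lengths $d_1=t_1$ and $d_2=t_2-t_1$ are positive integers in the nominal loop and non-negative integers in the derived loop. The ports are sampled, and the nominal components are
\[
x_i^+=1.2\,x_i+0.1\,x_{3-i}+2d_i,\qquad i=1,2.
\]
Each derived component obeys the same equation with an added term of size at most $0.1$. The errors are $v_i=|\hat x_i-x_i|$.

If $d_i$ is left unchanged, the new error is at most $\beta(\max\{v_i,v_{3-i}/2\})$, where $\beta(x)=1.4x+0.1$. Changing one phase length by at most one tick is a response, and it can reduce an error of size at most $3$ to size at most $1$. For $e=(1.5,1.5)$, the hypothesis of Theorem~\ref{thm:net} therefore holds with the concave gains $\beta$ and $\alpha=\min\{\beta,1\}$, and with floors $f_i=0.75$. The lazy iteration is
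\[
0.75\trans{\beta}1.15\trans{\alpha}1\trans{\beta}1.5\trans{\alpha}1\trans{\beta}\cdots,
\]
so $\rho_1(e)=\rho_2(e)=1/2$. The loops conform with precision $(1,1.5)$ from all errors up to $0.75$.

Now let both added terms equal $0.1$. With no timing tolerance the errors diverge from zero. With $\tau=1$, no response shortens both phases, because that would move $t_2$ by at least two ticks. So from $\hat x_i-x_i=b_i\ge0$, one of the two errors must increase. Consequently no relation of the form $\{V_{13}\le b_1,\ V_{24}\le b_2\}$ is a STAS. Relations of this form are what the usual max-type small-gain constructions produce.

\section{Related works}

The closest work is~\cite{AF}, from which we take the model, the problem, and the idea of bounding separately how well each component can be matched inside the loop. STAS relations and functions are due to Julius and Pappas~\cite{JP}.

Small-gain theorems for simulation functions were proved by Girard~\cite{Gir}, Rungger and Zamani~\cite{RZ}, and Swikir and Zamani~\cite{SZ}. In these results all local inequalities can be enforced in the same step. The max-type condition of~\cite{SZ}, for instance, yields a box $[0,e]$ of errors that one response preserves. Such a box is the case $\alpha_i=\beta_i=\id$, $\kappa_i\equiv e_i$ of Theorem~\ref{thm:net}, in which all demand rates vanish. Those papers also give decay estimates, and~\cite{SZ} treats alternating simulation; we address neither. Approximate synchronization~\cite{JP} and approximate composition~\cite{SJZG,Sah} tolerate a mismatch between connected ports, whereas our interconnections are exact. Compositional reachset conformance~\cite{Lut} concerns the containment of outputs in reachable sets. Necessity over a class of systems with given gains is the usual sense of a converse small-gain theorem; see~\cite{KS}.

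Our tools come from scheduling. Control loops that take turns on a shared channel were studied by Hristu-Varsakelis~\cite{Hri}, and the balance $r_1+r_2<1$ between growth and decay rates is of the kind known there for uncoupled plants. Colombo, Bahraini and Falcone~\cite{CBF} related invariance of uncoupled plants to pinwheel scheduling. The set $D(e)$ is modeled on the processor-demand test for real-time tasks~\cite{BRH}. Evenly spaced schedules are known to be optimal for heaps of two pieces~\cite{MV}, and threshold iterations of two monotone maps appear in the scheduling of Kalman filters~\cite{DS}. The schedule for two real periods and the $5/6$ bound for integer periods are in Kawamura's paper~\cite{Kaw}, the bound for real periods is from~\cite{FGOW}, and the obstruction $(2,3,A)$ is classical. To our knowledge, the exact treatment of coupled errors in Theorems~\ref{thm:main} and~\ref{thm:affine} is new.

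\section{Conclusions}

Two conformant components in a feedback loop share one timing tolerance. For max-type gains satisfying (G1) and (G2), and the maximum output distance, we determined exactly which precision the gains guarantee. From zero error, the condition is that the two demand rates add up to at most one. For the affine gains \eqref{eq:affine} this is a finite test, and for larger networks a total rate of $5/6$ suffices. Exact criteria remain open for gains that violate (G1) or (G2), for additive coupling, and for three or more components. It would also be useful to control the timing error accumulated along a run.

\end{document}
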